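# The Exact Robustness Limit of High-Bandwidth Disturbance Observers under Real Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*This paper determines when the bandwidth of a disturbance observer (DOB) can be made arbitrarily large without losing robustness. The plant is scalar, rational and minimum-phase, and its unstable poles stay in a bounded set. Its coefficients are polynomials in real parameters that range over a compact connected semialgebraic set. The order and the relative degree may depend on the parameters. Consider all linear time-invariant (LTI) controllers whose loop gain rolls off uniformly over the plants. The infimal worst-case sensitivity peak that is compatible with arbitrarily strong attenuation on arbitrarily wide bands is found in closed form. It depends only on two high-frequency indices of the plant family, an excess lag and a separation of plants with distant phases. Above this threshold, DOBs of arbitrarily high order exist. Below it, no such controller succeeds. The threshold is infinite if the uncertainty consists of two lags, one non-collocated mode, or five stable zeros, with time constants that may be arbitrarily small. For three or more such lags, robust stability alone imposes a sharp bound on the attenuation over wide bands.*

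## 1. INTRODUCTION

A DOB estimates the combined effect of disturbances and model errors through a low pass filter $Q$ and cancels it in an inner loop [1,2]. The cancellation is effective only within the bandwidth of $Q$. The basic design question is therefore how far this bandwidth can be increased.

Right half plane (RHP) zeros and time-delay are the classical obstacles [3]. Sariyildiz and Ohnishi [4] turned the Bode and Poisson integrals into bandwidth constraints for a DOB. They also studied a minimum-phase plant with one real uncertain parameter. They found that a first order filter remains robust over a wide range of bandwidths, whereas their higher order filters do not. This leaves a general question open: *which minimum-phase uncertainties limit the bandwidth, whatever filter is used?*

When the high-frequency structure of the plant is fixed, there is no limit. This principle goes back to Horowitz and Sidi [5]; see also [6,7]. Its DOB form is the theorem of Shim and Jo [8]. Real uncertainty rarely has a fixed high-frequency structure, because parasitic time constants are usually known only to be small. Such dynamics can destabilize a given design [9], and a fast filter of fixed shape can fail when the relative degree is unknown [10]. On the other hand, compensators with several time scales can stabilize a plant of unknown relative degree [11], so the failure of one filter shape proves no limitation. Recently, Kim and Chen [12] optimized the bandwidth globally under affine uncertainty, for a fixed filter shape and fixed plant degrees. The author is not aware of a criterion that covers all controllers and general parametric families.

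This paper gives such a criterion for scalar plants whose coefficients are polynomials on a compact connected semialgebraic parameter set. Let $M_\infty$ be the infimal sensitivity peak at which arbitrary attenuation on arbitrary bands can be achieved by a rational controller with uniform roll-off. For minimum-phase families with bounded unstable poles, it is shown that

$$\frac1{M_\infty}=\min\{\sin\hat\varphi,\ d^*\}.\tag{1}$$

Here $\hat\varphi$ is the worst excess lag of the plants, clipped to $[\pi/2,\pi]$. The number $d^*$ is the least relative distance between two plants whose phases differ by more than $\pi$. Both are read from the open-loop templates at high frequency.

The lower bounds are proved by winding number arguments. The design uses the nonlinear Riemann–Hilbert theorem of Shnirelman and Forstnerič [13–15]. Placing the loop on curves in the Nichols chart is an idea of quantitative feedback theory [5], and the link between such boundary problems and frequency-domain design is developed in [16]. The task here is to show that suitable curves exist under exactly condition (1), and that the resulting loop has high gain, rolls off, and is stable.

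Section 2 defines the problem and the two indices. Section 3 derives the constraints and proves that they are exact. Section 4 gives case studies, and Section 5 concludes the paper.

## 2. DISTURBANCE OBSERVER

Let $\mathbb C_+$ denote the closed RHP. The uncertain plant is

$$G_q(s)=\frac{N(s,q)}{D(s,q)},\qquad q\in\Lambda,$$

where $N$ and $D$ are real polynomials in $(s,q)$. The set $\Lambda$ is compact, connected and semialgebraic, e.g., a box. The degrees in $s$ may depend on $q$. The nominal plant $G_n$ is a member of the family. Two assumptions are made for all $q\in\Lambda$.

* **(A1)** $N(s,q)\neq0$ in $\mathbb C_+$.
* **(A2)** $D(s,q)\ne0$ in $\Omega=\{s\in\mathbb C_+:|s|\ge R\}$, for some $R\ge2$ independent of $q$.

The inner loop of a DOB is described by

$$K=\frac{Q}{G_n(1-Q)},\qquad L_q=KG_q,\qquad S_q=\frac1{1+L_q},\qquad T_q=1-S_q .$$

In particular, $S_n=1-Q$. Conversely, a controller $K$ corresponds to the filter $Q=KG_n/(1+KG_n)$. A DOB is therefore identified with a real rational function $K=N_K/D_K$ in coprime form. If $G_n$ is unstable, $K$ is understood to be implemented as one block. The negative results below hold for every such $K$, so they also cover a DOB combined with an outer-loop controller.

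The controller is called *robustly stabilizing* if $D_KD+N_KN$ has no zero in $\mathbb C_+$ for any $q$, and if

$$\max_{q}|L_q(s)|\to0\quad\text{as } s\to\infty \text{ in }\mathbb C_+ .$$

This roll-off condition is automatic when $Q$ is strictly proper and $G_q/G_n$ is uniformly bounded at high frequencies, as in [4].

Let $0<\alpha<1<M$. A robustly stabilizing $K$ *meets* $(\alpha,\omega_\beta,M)$ if, for all $q$,

$$|S_q(j\omega)|\le\alpha\quad(0\le\omega\le\omega_\beta),\qquad |S_q(j\omega)|\le M\quad(\omega\ge0).$$

By the maximum principle, $|1+L_q|\ge1/M$ then holds throughout $\mathbb C_+$. Define

$$M_\infty=\inf\{M>1:\ (\alpha,\omega_\beta,M)\text{ can be met for all }\alpha\text{ and }\omega_\beta\},\qquad \inf\emptyset=\infty .$$

The assumptions exclude only families with $M_\infty=\infty$. If (A1) fails, a stable loop has $S_q=1$ at a fixed point of $\mathbb C_+$, which is incompatible with $\alpha\to0$ and $\omega_\beta\to\infty$. If (A2) fails, a nonzero controller cannot roll off.

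The following facts are used [17].

* Projections of semialgebraic sets are semialgebraic, and so are unions of their connected components.
* If a semialgebraic set of pairs $(\omega,q)$ contains points with arbitrarily large $\omega$, it contains a continuous semialgebraic graph $q(\omega)$ over a half line.
* A real semialgebraic function of $\omega$ is eventually zero or asymptotic to $a\omega^t$, with $a\neq0$ and $t$ rational.

The sign of $G_q$ is constant on $\Lambda\times[R,\infty)$, and it may be taken to be positive. Let $\log G_q$ be the branch on $\Omega$ that is real on the real axis, and let

$$\theta_q(\omega)=\operatorname{Im}\log G_q(j\omega)$$

be the unwrapped phase. It is uniformly bounded, since the degrees are bounded. The maximum and minimum of $|G_q(s)|$ over $q$ and $|s|=r$ are positive semialgebraic functions of $r$. Hence, after increasing $R$, there is an $n_0$ such that

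$$|s|^{-n_0}\le|G_q(s)|\le|s|^{n_0}\qquad(s\in\Omega,\ q\in\Lambda).\tag{2}$$

The first index is the *excess lag*:

$$\varphi_q(\omega)=-\theta_q(\omega)+\frac\pi2\,\frac{\log|G_q(j\omega)|}{\log\omega},\qquad 
\varphi^*=\limsup_{\omega\to\infty}\max_q\varphi_q(\omega).\tag{3}$$

It compares the lag of the plant with that of the power $s^{-t}$ which has the same gain at $\omega$. For each fixed plant $\varphi_q(\omega)\to0$, but the convergence need not be uniform in $q$.

The second index is the *separation*:

$$d^*=\liminf_{\omega\to\infty}\ \inf\left\{\frac{|G_q(j\omega)-G_p(j\omega)|}{|G_q(j\omega)|+|G_p(j\omega)|}:\ \theta_q(\omega)-\theta_p(\omega)>\pi\right\}.\tag{4}$$

The infimum is taken to be $1$ if there is no such pair. If $G_q/G_p=\varrho e^{j\theta}$, then

$$\left(\frac{|G_q-G_p|}{|G_q|+|G_p|}\right)^2=1-\frac{4\varrho}{(1+\varrho)^2}\cos^2\frac\theta2\ \ge\ \sin^2\frac\theta2 .\tag{5}$$

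Below, $\operatorname{Arg}$ and $\operatorname{Log}$ denote principal values.

## 3. BANDWIDTH CONSTRAINTS OF DISTURBANCE OBSERVER

### 3.1. Constraint Due to Phase Spread

*Theorem 1:* Assume (A1), (A2), $M>1$ and $d^*<1/M$. Then there is an $\omega_0$ such that no controller meets $(\alpha,\omega_0,M)$ for any $\alpha<1$.

*Proof:* Consider the triples $(\omega,q,p)$ with $\omega\ge R$ and

$$|G_q-G_p|<\frac{|G_q|+|G_p|}{M}\ \text{ at } j\omega,\qquad \theta_q(\omega)-\theta_p(\omega)>\pi .\tag{6}$$

By (5), the first inequality keeps $\theta_q-\theta_p$ at a fixed positive distance from $\pi$. The second inequality thus selects connected components of a semialgebraic set, so (6) defines a semialgebraic set. This set contains arbitrarily large $\omega$. Hence (6) holds along continuous functions $q(\omega),p(\omega)$ for all $\omega\ge\omega_0$.

Suppose that $K$ meets $(\alpha,\omega_0,M)$. The function

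$$h_q=N_K+\frac{D_K}{G_q}=\frac{N_K}{T_q}=\frac{D_K(1+L_q)}{G_q}$$

is continuous and nonzero on $\Lambda\times\Omega$. It is real and of constant sign on $\Lambda\times[R,\infty)$. Therefore $h_q(j\omega)$ has an argument $\psi_q(\omega)$ that is continuous in $(q,\omega)$.

At $\omega_0$ we have $|T_q-1|<1$. The function $q\mapsto\psi_q+\operatorname{Arg}T_q$ is continuous and takes values in a discrete set, so it is constant on $\Lambda$. Hence $|\psi_p(\omega_0)-\psi_q(\omega_0)|<\pi$ for all $p,q$.

For large $\omega$, the function $\psi_q+\theta_q-\operatorname{Arg}(1+L_q)$ is constant in $q$ for the same reason. Along $q(\omega),p(\omega)$, this gives $\psi_p-\psi_q=\theta_q-\theta_p+o(1)>\pi$.

It follows that $\psi_p-\psi_q=\pi$ at some frequency on this path. There $D_K\ne0$, and the numbers $K+1/G_q$ and $K+1/G_p$ point in opposite directions. Thus

$$\left|\frac1{G_q}-\frac1{G_p}\right|=\frac{|1+L_q|}{|G_q|}+\frac{|1+L_p|}{|G_p|}\ge\frac1M\left(\frac1{|G_q|}+\frac1{|G_p|}\right),$$

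which contradicts (6). ∎

In the situation of Theorem 1, the forbidden values of $K(j\omega)$ form a closed ring at every high frequency. A gain that is still outside this ring at $\omega_0$ can never roll off.

### 3.2. Constraint Due to Excess Lag

Lemma 1 allows a different plant to be tested at each point $s$. The function $H$ in it need not be analytic.

*Lemma 1:* Let $0<\rho\le\rho_1$ and $\Pi=\{s:|s|\ge\rho,\ 0\le\arg s\le\pi/2\}$. Let $E$ be the union of the arc $|s|=\rho$ of $\Pi$ and the segment $[j\rho,j\rho_1]$. Put

$$\log H_0(s)=\log a-j\phi-t\log s,\qquad a>0,\quad t\in\mathbb R,\quad \phi>\pi,\quad \phi\notin\pi\mathbb Z .$$

Let $\log H$ be continuous on $\Pi$, real on the real axis, and equal to $\log H_0$ at $j\omega$ for $\omega\ge\rho_1$. Let $K$ be real rational, with $KH\neq-1$ on $\Pi$ and $KH\to0$ as $s\to\infty$ in $\Pi$. Then

$$|K|\min\{|H|,|H_0|\}\le1\quad\text{at some point of }E .$$

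*Proof:* Suppose not, and consider

$$f=\frac{D_K+N_KH_0}{D_K+N_KH}.$$

The denominator is continuous and nonzero on $\Pi$, and the numerator is analytic. Hence the winding number of $f$ along the boundary of $\Pi\cap\{|s|\le r\}$ is nonnegative, provided that $f\neq0$ on this boundary.

On the real axis, $f=1+T(H_0/H-1)$, where $T=KH/(1+KH)$ is real and $H_0/H$ is not real. So $f$ is either non-real or equal to $1$ there. The product $KH_0$ tends to zero on the imaginary axis, and hence in all directions. Thus $f\to1$ at infinity. Also, $f(j\omega)=1$ for $\omega\ge\rho_1$.

For large $r$, the principal argument of $f$ is therefore continuous from $\rho$ to $r$, along the large arc, and down to $j\rho_1$. It starts above $-\pi$ and ends at $0$. Along $E$ it is continued by

$$\operatorname{Im}(\log H_0-\log H)+\operatorname{Arg}\Big(1+\frac1{KH_0}\Big)-\operatorname{Arg}\Big(1+\frac1{KH}\Big).$$

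At $s=\rho$ this equals $-\phi+\operatorname{Arg}(1+ye^{j\phi})$ for some real $y$ with $|y|<1$. This is the argument of $e^{-j\phi}+y$, continued from the value $-\phi$ at $y=0$. Since $e^{-j\phi}+y$ is never real, the argument stays below $-\pi$. The winding number is thus negative, a contradiction. ∎

*Theorem 2:* Assume (A1), (A2), $M>1$ and $\varphi^*>\pi-\arcsin(1/M)$. Then there are $\alpha$ and $\omega_\beta$ such that no controller meets $(\alpha,\omega_\beta,M)$. This remains true if the attenuation $\alpha$ is required only for the nominal plant.

*Proof:* Take a sequence of pairs $(\omega,q)$ that realizes $\varphi^*$. Pass to a subsequence on which $\theta_q(\omega)$ and $-\log|G_q(j\omega)|/\log\omega$ converge. Choose $\theta_0$ and a rational $t_0$ slightly above the two limits, so that

$$-\theta_0-\frac\pi2t_0>\pi-\arcsin\frac1M .$$

Consider the set where $\theta_q(\omega)<\theta_0$ and $|G_q(j\omega)|\ge\omega^{-t_0}$. It is semialgebraic, because the first condition selects components of the set where $e^{-j\theta_0}G_q(j\omega)$ is not a positive number. It therefore contains a continuous semialgebraic graph $q(\omega)$ over a half line. Along this graph,

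$$G_{q(\omega)}(j\omega)\sim a\,\omega^{-t}e^{j\theta},\qquad\theta_{q(\omega)}(\omega)\to\theta,$$

with $a>0$, $t\le t_0$ and $\theta\le\theta_0$. Hence there is an $\eta\in(0,\arcsin(1/M))$ for which $\phi=-\theta-\pi t/2+\eta$ exceeds $\pi$ and is not a multiple of $\pi$.

Define $\xi(r)$ by

$$1+\xi(r)=e^{j\eta}\cos\eta\ \frac{G_{q(r)}(jr)}{a\,r^{-t}e^{j\theta}} .$$

Then $|\xi(r)|\to\sin\eta$. Fix $\rho\geq R$ such that $q(r)$ is defined and $|\xi(r)|<1/M$ for $r\ge\rho$. For $s=re^{j\vartheta}\in\Pi$, put

$$\log H(s)=\log G_{q(r)}(s)-\operatorname{Log}\big(1+2\vartheta\,\xi(r)/\pi\big).$$

This function is real on the real axis. On the imaginary axis it coincides with $\log H_0$, where $H_0=(a/\cos\eta)e^{-j\phi}s^{-t}$. Neither $H$ nor $H_0$ depends on the controller.

Let $K$ be robustly stabilizing with peak at most $M$. Then $KH\to0$, and

$$1+KH=\frac{1+L_{q(r)}+2\vartheta\xi/\pi}{1+2\vartheta\xi/\pi}\neq0,$$

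because $|1+L_q|\ge1/M$. Lemma 1, with $\rho_1=\rho$, gives a point $s$ with $|s|=\rho$ at which $|K(s)|$ is bounded independently of $K$. Hence $|S_n(s)|\ge c_0$, with $c_0>0$ independent of $K$.

Take $\omega_\beta=2\rho$. The harmonic measure of $[-j\omega_\beta,j\omega_\beta]$ at $s$ is at least $1/2$. If $|S_n|\le\alpha$ on the band, the two-constants theorem gives $|S_n(s)|\le\sqrt{\alpha M}$. This is impossible for $\alpha<c_0^2/M$. ∎

### 3.3. Design without a Bandwidth Constraint

Theorems 1 and 2 describe the only obstacles. Throughout this subsection, let us assume (A1), (A2) and

$$M>1,\qquad d^*>1/M,\qquad\varphi^*<\pi-\arcsin(1/M).\tag{7}$$

Choose $m\in(1/M,d^*)$ and $c>0$ such that

$$\varphi^*+\arcsin m+c\pi/2<\pi.\tag{8}$$

The controller is sought in the form

$$K(s)=\exp\big(\ell(s)\,[u(s)-c\operatorname{Log}\ell(s)]\big),\qquad\ell(s)=\operatorname{Log}(s+2),\tag{9}$$

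where $u$ is bounded and analytic. This is a power of $s+2$ whose exponent drifts slowly to $-\infty$.

Let $B=\{\operatorname{Log}(1+z):|z|\le m\}$. For $\omega\ge R$ and odd $k$, define

$$X_k(\omega)=\left\{\frac{j\pi k+\zeta-\log G_q(j\omega)}{\ell(j\omega)}+c\operatorname{Log}\ell(j\omega):\ q\in\Lambda,\ \zeta\in B\right\}.$$

These sets are compact and connected, and they are translates of each other. We have $|1+L_q(j\omega)|>m$ for all $q$ exactly when $u(j\omega)$ avoids every $X_k(\omega)$. Finally, let

$$b(\omega)=c\log|\ell(j\omega)|,$$

which increases to infinity. Lemma 2 constructs curves on which $u(j\omega)$ may be placed.

*Lemma 2:* There are constants $\omega_0\ge R$ and $A>0$ with the following property. For every $\omega_2>\omega_0$ there is a smooth family of simple smooth curves $\Gamma_\omega$, $\omega\ge0$, such that:

1. $\Gamma_\omega$ lies in the closed lower half plane and coincides with the real axis outside the disc $|u-b(\omega)|<A$. It is the whole real axis for all small and all large $\omega$.
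2. For $\omega_0\le\omega\le\omega_2$, the set $X_k(\omega)$ lies above $\Gamma_\omega$ if $k>0$, and below it if $k<0$.

*Proof:* Four properties hold for all $\omega\ge\omega_0$ if $\omega_0$ is large.

*(a) For $k<0$, $X_k$ lies in the open lower half plane. For $k>0$, it meets the open upper half plane.* We have $\ell(j\omega)=\log\omega+j\pi/2+O(1/\omega)$. By (2), the point $u\in X_{\pm1}$ given by $(q,\zeta)$ satisfies

$$\log\omega\cdot\operatorname{Im}u=\pm\pi+\operatorname{Im}\zeta+\varphi_q(\omega)+c\pi/2+o(1),$$

uniformly in $(q,\zeta)$. Since $|\operatorname{Im}\zeta|\le\arcsin m$, the claim for $k=-1$ follows from (8). For $k=1$, take $\zeta=0$ and a fixed $q$. The other cases follow because increasing $k$ translates $X_k$ upwards.

*(b) The sets $X_k$ are pairwise disjoint.* A common point of $X_k$ and $X_{k'}$ with $k>k'$ gives plants with $\theta_q-\theta_p\ge2\pi-2\arcsin m>\pi$ and

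$$G_q/G_p=(1+z)/(1+z'),\qquad |z|,|z'|\le m .$$

Then $|G_q-G_p|=|zG_p-z'G_q|\le m(|G_p|+|G_q|)$. This contradicts $d^*>m$.

*(c) For $k>0$, the points of $X_k$ with $\operatorname{Im}u\le0$ lie within a fixed distance $A_1$ of $b(\omega)$.* By (2), $X_k$ lies within a fixed distance of $b(\omega)+j\pi k/\ell(j\omega)$. The direction of $j/\ell(j\omega)$ tends to the vertical, and the claim follows.

Let $Y_\omega$ be the union of the closed upper half plane and all $X_k(\omega)$ with $k>0$. It is closed, and it is connected by (a). Let $U_\omega$ be the unbounded component of its complement, which is simply connected.

*(d) For $k<0$, $X_k\subset U_\omega$.* This set is connected, and it is disjoint from $Y_\omega$ by (a) and (b). Its lowest point is lower than every point of $Y_\omega$, so it lies in the unbounded component.

Let $g_\omega$ be the conformal map of the lower half plane onto $U_\omega-b(\omega)$ with $g_\omega(z)=z+O(1/z)$. By (c) and the standard estimates for this normalization [18, Section 3.4], there is an $A_2$, depending only on $A_1$, such that:

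* $g_\omega$ extends by reflection to a univalent function outside $I=[-A_2,A_2]$;
* $|g_\omega(z)-z|\le A_2$;
* $|g_\omega(x)|>A_1$ for real $x\notin I$.

The sets $X_k(\omega)$ move continuously in the Hausdorff metric. By Carathéodory's kernel theorem, $g_\omega$ and its inverse depend continuously on $\omega$, locally uniformly on their domains.

Fix a smooth compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $I$. For $0<\delta<1$, let $\Gamma_\omega$ be the curve

$$x\mapsto b(\omega)+g_\omega\big(x-j\delta\chi(x)\big),\qquad x\in\mathbb R.\tag{10}$$

The region below it lies in $U_\omega$. The curve itself lies in $U_\omega$, except for real points farther than $A_1$ from $b(\omega)$. Hence $X_k$ is above the curve for $k>0$.

Now let $k<0$ and $\omega\in[\omega_0,\omega_2]$. Points of $X_k$ with $\operatorname{Im}u\le-A_2-1$ have preimages with imaginary part at most $-1$. The remaining pairs $(\omega,u)$ form a compact set. By (d), their preimages stay at a positive distance from the real axis. Thus property 2 holds if $\delta$ is small.

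To continue the family beyond each end of $[\omega_0,\omega_2]$, freeze the map $g$ at that end. Replace it in (10) by $y\,g(z/y)$, and let $y$ decrease from $1$ to $0$, so that the map becomes the identity. Then let $\delta$ decrease to $0$. Property 1 holds throughout, with an $A$ that does not depend on $\delta$ or $\omega_2$.

The curves obtained are smooth in $x$, and all their $x$-derivatives are continuous in $\omega$. Mollify (10) in $\omega$ with a nonnegative kernel of small support. This preserves the half plane condition and the real ends. It also preserves embeddedness and property 2, which are stable under small $C^1$ perturbations. ∎

Lemma 3 gives pointwise control of $u$ without any estimate on the regularity of these curves.

*Lemma 3:* Let $u$ be analytic in the open RHP and continuous on $\mathbb C_+\cup\{\infty\}$, with $|\operatorname{Im}u|\le A$.

1. There is a $\kappa$, depending only on $A$, such that every interval $[r,2r]$ contains a $\rho$ with $|u(s)-u(\rho)|\le\kappa$ on the semicircle $|s|=\rho$.
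2. Let $V$ be the closed part of $\mathbb C_+\cup\{\infty\}$ inside or outside a semicircle $|s|=\rho$, and let $J\subset\mathbb R$ be closed. Suppose that $\operatorname{Re}u\in J$ on the semicircle, and at every other boundary point of $V$ where $u$ is not real. Then $\operatorname{Re}u\in J$ on $V$.

*Proof:* For part 1, scale to $r=1$ and map the RHP onto the disc by $(s-1)/(s+1)$. The $H^2$ norm of $u-u(1)$ is at most $\sqrt2A$. By the Hardy–Littlewood theorem [19], its nontangential maximal function has $L^2$ norm at most a constant times $A$. For $1\le\rho\le2$, the semicircle $|s|=\rho$ is covered by two Stolz regions of fixed aperture with vertices at $\pm j\rho$. Choose $\rho$ so that the maximal function is bounded by a constant times $A$ at both vertices.

For part 2, we may assume that $u$ is not constant. If the claim fails, the open mapping theorem gives a non-real value of $u$ on $V$ with real part outside $J$. Move from this value vertically away from the real axis, up to the last point of the compact set $u(V)$. That point is not interior to $u(V)$, so it is taken on the boundary of $V$. It is non-real and has real part outside $J$, a contradiction. ∎

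The following theorem is quoted from [13–15].

*Riemann–Hilbert theorem:* Let a smooth family of smooth Jordan curves in $\mathbb C$ be indexed by the unit circle, and let each curve enclose $0$. Fix a point of the circle and a value on its curve. Then there is exactly one zero-free function, analytic in the disc and continuous on its closure, which takes each boundary value on the corresponding curve and has the prescribed value at the fixed point.

*Theorem 3:* Assume (A1), (A2) and (7). Then $(\alpha,\omega_\beta,M)$ can be met for all $\alpha$ and $\omega_\beta$. Moreover, for any integer $\nu\geq1$, the DOB can be chosen so that $Q$ and $Q/G_n$ are stable and strictly proper, $Q$ has relative degree at least $\nu$, and $1-Q$ has a zero of order at least $\nu$ at the origin.

*Proof:* Put $\omega_1=\max\{\omega_\beta,\omega_0\}$. A large real number $u_0$ will be chosen first, and a large $\omega_2>4\omega_1$ afterwards. The constants $A$ and $\kappa$ depend on neither of them.

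*Step 1: The function $u$.* Take the curves of Lemma 2. Let $\Gamma_{-\omega}$ be the mirror image of $\Gamma_\omega$ in the real axis, and let $\Gamma_\infty=\mathbb R$. The map

$$v=\frac{u-jA}{u+jA}$$

turns these curves into a smooth family of Jordan curves that enclose $0$ and pass through $1$. Apply the Riemann–Hilbert theorem on the RHP, prescribing the value that corresponds to $u(0)=u_0$.

The constant $v=1$ is also a zero-free solution. By uniqueness, our solution never equals $1$ on the boundary. So $u$ is meromorphic and omits the value $jA$, and its boundary values form a compact subset of $|\operatorname{Im}u|<A$. The points $jA$ and $\infty$ lie in the same component of the complement of this set. By the argument principle, $u$ has no poles.

Hence $u$ satisfies the hypotheses of Lemma 3, and $u(j\omega)\in\Gamma_\omega$. Uniqueness also gives $u(\bar s)=\overline{u(s)}$. On the boundary of the first quadrant we have $\operatorname{Im}u\le0$, with equality on the real axis. Thus $\operatorname{Im}u\le0$ in the quadrant, and the Cauchy–Riemann equations give $u'(\sigma)\le0$ for $\sigma>0$. Therefore

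$$u(\sigma)\le u_0\qquad(\sigma>0).\tag{11}$$

Define $K$ by (9). By part 1 of Lemma 3, choose radii $\rho_1\in[\omega_1,2\omega_1]$ and $\rho_2\in[\omega_2/2,\omega_2]$.

*Step 2: Low frequencies.* Let $b_1=b(2\omega_1)+A$ and $u_0>|b_1|+2\kappa$. Apply part 2 of Lemma 3 inside $|s|=\rho_1$, with

$$J=(-\infty,b_1]\cup[u(\rho_1)-\kappa,\ u(\rho_1)+\kappa].$$

The value $u_0$ must belong to the second interval, which is then disjoint from the first. By connectedness, $\operatorname{Re}u\ge u_0-2\kappa$ on the half disc. In particular, $u(j\rho_1)$ lies on the right-hand real ray of $\Gamma_{\rho_1}$.

Since $\operatorname{Re}\ell\ge\log2$, it follows that $|K|\ge c_12^{u_0}$ on the half disc, where $c_1>0$ does not depend on $u_0$ or $\omega_2$. By (A1) and compactness, $u_0$ can be fixed so that

$$|K(s)N(s,q)|>(2+1/\alpha)\,|D(s,q)|\qquad(s\in\mathbb C_+,\ |s|\le\rho_1,\ q\in\Lambda).\tag{12}$$

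*Step 3: High frequencies.* Let $\omega_2$ be so large that $b_2=b(\omega_2/2)-A>u_0+\kappa$. By (11), $\operatorname{Re}u\le u_0+\kappa$ on $|s|=\rho_2$. Apply part 2 of Lemma 3 outside this semicircle, with

$$J=(-\infty,u_0+\kappa]\cup[b_2,\infty).$$

By connectedness, $\operatorname{Re}u\le u_0+\kappa$ for all $|s|\ge\rho_2$. In particular, $u(j\rho_2)$ lies on the left-hand real ray of $\Gamma_{\rho_2}$. Moreover,

$$\log|K(s)|\le\big(u_0+\kappa-c\log|\ell(s)|\big)\operatorname{Re}\ell(s)+c_2\qquad(|s|\ge\rho_2),$$

where $c_2$ does not depend on $\omega_2$. Thus $K$ decays faster than every power of $s$. By (2), $\omega_2$ can be fixed so that

$$|L_q(s)|<1-m\qquad(s\in\mathbb C_+,\ |s|\ge\rho_2,\ q\in\Lambda).\tag{13}$$

*Step 4: Crossover and stability.* For $\rho_1\le\omega\le\rho_2$, Lemma 2 gives $|1+L_q(j\omega)|>m$. It remains to exclude zeros of $1+L_q$ in the half annulus $\rho_1\le|s|\le\rho_2$. Fix $q$ and put

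$$\lambda=\ell\,(u-c\operatorname{Log}\ell)+\log G_q,\qquad\text{so that } L_q=e^\lambda .$$

We show that $\lambda-j\pi k$ has winding number zero for every odd $k$. By (12) and (13), its real part is positive on the inner semicircle and negative on the outer one.

At each $\omega$, the complex affine map $u\mapsto\lambda$ carries $\Gamma_\omega$ to a curve that passes below $j\pi k$ if $k>0$, and above it if $k<0$. Along these curves choose the argument of $\lambda-j\pi k$ continuously, with limit $\operatorname{Arg}\ell(j\omega)$ at the right end. Its limit at the left end is then $\operatorname{Arg}\ell(j\omega)-\pi\operatorname{sgn}k$.

The real part of $\lambda$ is positive on the whole ray to the right of $u(j\rho_1)$. It is negative on the whole ray to the left of $u(j\rho_2)$. Hence, from $j\rho_1$ to $j\rho_2$, the argument of $\lambda(s)-j\pi k$ moves from $(-\pi/2,\pi/2)$ into the interval

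$$-\pi\operatorname{sgn}k+(-\pi/2,\pi/2).$$

Apply this statement to $-k$ and conjugate. It follows that the argument moves into the same interval from $-j\rho_1$ to $-j\rho_2$. The total winding number is therefore zero.

Thus $1+L_q$ has no zeros for $|s|\ge\rho_1$, and the maximum principle gives

$$|1+L_q(s)|\ge m>1/M\qquad(s\in\mathbb C_+,\ |s|\ge\rho_1).\tag{14}$$

*Step 5: A rational DOB.* Let $n_1\geq n_0+\nu$ be an integer. The function $(s+1)^{n_1}K$ is continuous on $\mathbb C_+\cup\{\infty\}$. It can therefore be approximated uniformly by real polynomials in $(s-1)/(s+1)$. Divide such an approximant by $(s+1)^{n_1}$ and multiply it by $(1+\epsilon/s)^\nu$.

The last factor has modulus at least $1$ in $\mathbb C_+$, and it tends to $1$ uniformly on $|s|\ge\rho_1$ as $\epsilon\to0$. For a close approximation and a small $\epsilon>0$, the resulting rational controller therefore satisfies (12) with $1+1/\alpha$ in place of $2+1/\alpha$. By (2), it also satisfies (14) with $1/M$ in place of $m$, and it rolls off.

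These inequalities exclude all closed-loop poles from $\mathbb C_+$. They give $|S_q|\le\alpha$ for $|s|\le\rho_1$ and $|S_q|\le M$ elsewhere. The properties of $Q=KG_n/(1+KG_n)$ follow from nominal stability, the choice of $n_1$, and the $\nu$ integrators. ∎

Theorems 1–3 together give the main result.

*Theorem 4:* Assume (A1) and (A2) for the family defined in Section 2, and let $\hat\varphi=\min\{\pi,\max\{\pi/2,\varphi^*\}\}$. Then

$$M_\infty=\max\left\{\frac1{\sin\hat\varphi},\ \frac1{d^*}\right\},\qquad\text{with } 1/0=\infty .$$

The value is unchanged if any finite number of integrators and any minimum relative degree are imposed on the DOB.

*Proof:* If $M$ exceeds the right-hand side, then (7) holds and Theorem 3 applies. If $M>1$ is smaller than the right-hand side, then Theorem 1 or Theorem 2 applies. ∎

The design constraints are summarized in Table 1.

**Table 1: Summary of the design constraints**

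| Plant family | Result for a prescribed peak $M>1$ |
|---|---|
| $d^*<1/M$ | The bandwidth is limited for every $\alpha<1$ |
| $\varphi^*>\pi-\arcsin(1/M)$ | The bandwidth is limited for all sufficiently small $\alpha$ |
| $d^*>1/M$ and $\varphi^*<\pi-\arcsin(1/M)$ | No limit on attenuation, bandwidth or order |

### 3.4. Constraint Due to Robust Stability Alone

Lemma 1 also gives an explicit limit when no peak is prescribed. Its constant is that of the classical secant condition for static feedback around a chain of lags [20]. Theorem 5 shows that, on wide bands, no dynamic controller improves on it.

*Theorem 5:* Let $G_n$ be stable and minimum-phase, let $k\ge3$, and let

$$G_q=G_n\prod_{i=1}^k\frac1{1+\varepsilon_is},\qquad0\le\varepsilon_i\le\tau .$$

Every robustly stabilizing DOB satisfies

$$\max_{0\le\omega\le\tan(\pi/k)/\tau}|1-Q(j\omega)|\ \ge\ \frac1{1+\sec^k(\pi/k)} .\tag{15}$$

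Conversely, for every $\alpha$ above this constant and every $\omega_\beta$, some robustly stabilizing $K$ gives $|S_n(j\omega)|\le\alpha$ on $[0,\omega_\beta]$.

*Proof:* Let $F=KG_n$. If (15) fails, then $|F|>\sec^k(\pi/k)$ on the stated closed band. By continuity there is an $x>\tan(\pi/k)$, with $\phi=k\arctan x<2\pi$, such that

$$|F|>\gamma:=(1+x^2)^{k/2}$$

on $[0,jx/\tau]$ and on a small arc $|s|=\rho$.

For $0\le\vartheta\le\pi/2$, define $x(\vartheta)>0$ by $|1+x(\vartheta)e^{j\vartheta}|^2=1+x^2$. For $s=re^{j\vartheta}$, put

$$\varepsilon(s)=\min\{\tau,\ x(\vartheta)/r\},\qquad H(s)=(1+\varepsilon(s)s)^{-k}.$$

Then $1/\gamma\le|H|\le1$, and $H(j\omega)=e^{-j\phi}/\gamma$ for $\omega\ge x/\tau$. Robust stability gives $FH\neq-1$ and $FH\to0$. This contradicts Lemma 1, applied to $F$ with $t=0$ and $\rho_1=x/\tau$.

For the converse, choose $\gamma'>0$ with $1/\alpha-1<\gamma'<\sec^k(\pi/k)$. Let $Z$ be the closed set of products $z_1\cdots z_k$ with $\operatorname{Re}z_i\ge1$. If such a product is negative, then $\sum|\operatorname{Arg}z_i|\ge\pi$. By concavity of $\log\cos$, its modulus is then at least $\sec^k(\pi/k)$. Hence $Z$ is at a positive distance from $[-\gamma',0]$.

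For small $\delta>0$, the function $F=\gamma'(1+s)^{-\delta}$ is close to $\gamma'$ on the band, and $-F(\mathbb C_+)$ is at a positive distance from $Z$. Approximate $F$ uniformly on $\mathbb C_+$ by a stable real rational function of high relative degree, and divide the approximant by $G_n$. This gives the required $K$. ∎

For three uncertain lags, (15) says that no robustly stabilizing DOB attenuates by more than a factor of $9$ throughout $[0,\sqrt3/\tau]$. Yet every plant in this family is stable and minimum-phase.

## 4. CASE STUDIES

The indices are evaluated analytically in four cases. The excess lag is additive over factors of the plant. A fixed minimum-phase factor $G_0$ contributes $o(1)$ to (3) and cancels in (4).

### 4.1. Plant with Uncertain Leads and Lags

Let

$$G_q=G_0\ \frac{\prod_{i=1}^{n_z}(1+\delta_is)}{\prod_{i=1}^{n_p}(1+\varepsilon_is)},\qquad\delta_i,\varepsilon_i\in[0,\tau],\qquad n=n_z+n_p .$$

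The excess lag of one lag factor is at most $\pi/2$. This value is approached when $\varepsilon\omega=\log\omega$. The excess lag of one lead factor is

$$-\arctan(\delta\omega)+\frac\pi2\,\frac{\log|1+j\delta\omega|}{\log\omega}.$$

Its maximum tends to zero, as is seen by treating $\delta\omega\le\log\omega$ and $\delta\omega\ge\log\omega$ separately. Hence $\varphi^*=n_p\pi/2$.

The ratio of two plants is

$$\varrho e^{j\theta}=\prod_{i=1}^n\frac{1+jx_i}{1+jy_i},$$

and $d^*$ is the infimum in (4) over all $x_i,y_i\ge0$. If $n\le2$, then $\theta<\pi$ and $d^*=1$. For $n\geq 3$, take equal $x_i$ and a single nonzero $y_i$ chosen to make $\varrho=1$. This realizes every $\theta\in(0,(n-1)\pi/2)$. By (5), $d^*=0$ for $n\ge5$, and $d^*\le1/\sqrt2$ for $n=4$.

Suppose next that $\theta>(n-1)\pi/2$. Then $\gamma=\sum\arctan y_i<\pi/2$. Since $\prod\cos(\arctan y_i)\ge\cos\gamma$ and $\log\cos$ is concave,

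$$\varrho\ge\frac{\cos\gamma}{\cos^n((\theta+\gamma)/n)}\ge\sec^n\frac\theta n .$$

The last inequality holds because the middle term increases with $\gamma$. Equality is attained for $y_i=0$ and equal $x_i$.

For $n=4$, this gives $\varrho>40$ whenever $\theta>3\pi/2$. Hence (5) yields $d^*=1/\sqrt2$. For $n=3$, substituting $z=\cos(\theta/3)$ in (5) gives

$$(d^*)^2=1-\max_{0\le z\le1/2}\frac{2z^3(1+z)(1-2z)^2}{(1+z^3)^2}\approx0.989 .$$

Theorem 4 now gives Table 2. The values do not depend on $G_0$ or on $\tau>0$.

**Table 2: Exact limits for uncertain leads and lags**

| Uncertainty | $M_\infty$ |
|---|---|
| $n_p\le1$ and $n\le2$ | $1$ |
| $n_p\le1$ and $n=3$ | $\approx1.005$ |
| $n_p\le1$ and $n=4$ | $\sqrt2$ |
| $n_p\ge2$ or $n\ge5$ | $\infty$ |

### 4.2. Plant with a Real Multiplicative Uncertainty

The minimum-phase model of [4] is $G_n(1+\Delta W)$, where

$$W=\frac{s/w_T+e_{\min}}{s/(w_Te_{\max})+1},\qquad 0\le e_{\min}<e_{\max}.$$

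Let $\Delta$ range over the closed interval $[-1/e_{\max},1]$. Then $1+\Delta W$ is the product of a fixed lag, a gain in a compact positive interval, and one uncertain lead. Hence $\varphi^*=0$, $d^*=1$ and $M_\infty=1$.

For this model, DOBs of arbitrarily high order and bandwidth thus exist with peak arbitrarily close to $1$. The restriction on higher order DOBs found in [4] comes from the filters considered there, and not from their order.

The value $M_\infty=1$ also holds whenever the leading coefficients of $N$ and $D$ do not vanish on $\Lambda$. In that case $s^rG_q(s)$ converges uniformly to a positive limit for some $r$. This is the classical situation of [5,8].

### 4.3. Plant with a Flexible Mode

Let $\zeta>0$ be fixed and $\varepsilon\in[0,\tau]$, so that only a lower bound on the resonance frequency is known. For the non-collocated plant

$$G_q=\frac{G_0}{\varepsilon^2s^2+2\zeta\varepsilon s+1},$$

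the choice $\varepsilon\omega=\log\omega$ gives $\varphi^*\ge\pi$. Hence $M_\infty=\infty$. For the collocated plant

$$G_q=G_0\,\frac{a^2\varepsilon^2s^2+2\zeta a\varepsilon s+1}{\varepsilon^2s^2+2\zeta\varepsilon s+1},\qquad a>1\text{ fixed},$$

the uncertain factor has phase in $[0,\pi)$, and its modulus is bounded above and below. Hence $\varphi^*=0$, $d^*=1$ and $M_\infty=1$.

### 4.4. Plant with a Known Relative Degree

Knowing the relative degree does not remove the limitation. Let

$$G_q=G_0\left(\frac{1+\varepsilon s/a}{1+\varepsilon s}\right)^2,\qquad\varepsilon\in[0,\tau],\qquad a\ge3+2\sqrt2 .$$

All these plants have the same relative degree. The uncertain factor has modulus between $a^{-2}$ and $1$, and its largest lag is $2\arcsin\frac{a-1}{a+1}\in[\pi/2,\pi)$. Hence $d^*=1$ and

$$M_\infty=\frac{(a+1)^2}{4\sqrt a\,(a-1)} .$$

Every value in $[1,\infty)$ occurs as $a$ varies. For $a=100$, the limit is approximately $2.58$.

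### 4.5. Comments on Conservatism

The threshold in Theorem 4 is exact, but the theorem does not decide the case $M=M_\infty$. Theorem 3 is an existence result. It places no bound on the degree of $Q$ or on the noise gain, and the roll-off frequency used in its proof can be very large. Connectedness of $\Lambda$ is used in both directions, so finite sets of plants are not covered.

## 5. CONCLUSION

This paper has determined which real parametric uncertainties allow a DOB to reach arbitrary attenuation and bandwidth with a bounded sensitivity peak. The answer holds for scalar rational plants that depend polynomially on a compact connected semialgebraic parameter set, and for rational controllers with uniform roll-off. Apart from RHP zeros and unbounded unstable poles, there are exactly two obstacles: excess lag and phase spread. Formula (1) gives the sensitivity peak that they force. Both can occur when every plant is stable and minimum-phase, and neither can be removed by changing the order or the shape of the filter.
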